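# SPARSE ALPHABETS AND THE CONVERGENCE OF LINEARLY CONSTRAINED ADAPTIVE FILTERS BEYOND CODIMENSION ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The adaptive projected subgradient method under linear constraints is known to converge strongly when the common zero set of the cost functions contains a ball of codimension at most one in the constraint set. This paper extends that result to every finite codimension, for step sizes bounded away from 2, provided that the subgradient directions normal to the ball are drawn from a *sparse alphabet*. This is a set of reals whose image under every rational function is nowhere dense. The proviso is automatic in codimension one, and it admits infinite alphabets such as floating-point numbers with unbounded exponent. The condition on the alphabet is exact: with noiseless data, the constrained NLMS algorithm converges for every filter length, every linear constraint, and every sequence of input vectors over an alphabet *if and only if* the alphabet is sparse.

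## 1. INTRODUCTION

Adaptive beamformers and blind multiuser receivers update a filter while keeping it on a prescribed linear variety [1, 2]. Their inputs are not chosen by the designer. It is therefore natural to ask whether the filter converges when neither statistical nor excitation assumptions are available.

*The adaptive projected subgradient method (APSM)* [3] provides a framework for this question. Yukawa and Yamada [4] adapted its analysis to linear constraints. Their Theorem 1(c) gives strong convergence when the set $\Omega$ of common minimizers has a relative interior point with respect to a hyperplane section of the constraint set. The same codimension-one hypothesis appears in later extensions of APSM [5, 6]. It is restrictive: for an affine projection algorithm, it means that the data determine at most one parameter of the filter beyond the constraint. It cannot simply be deleted, because in codimension two a sequence may circle forever without its distance to any point of $\Omega$ increasing [7, Example 2.10].

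Convergence in higher codimension is known for projections onto *finitely many* subspaces of a Euclidean space [8, 9]. Recent refinements treat relaxed projections and polyhedral cones [10, 11]. Kirchheim, Kopecká, and Müller [12, 13] obtained estimates for finitely many subspaces that do not depend on the angles between them. These results do not cover a data stream that produces infinitely many directions.

In this paper, we identify the input alphabets for which the codimension-one hypothesis can be removed. Theorem 1 allows any finite codimension under a sparseness condition on the subgradient directions. It contains [4, Theorem 1(c)] as a special case and adds a bound on the displacement of the filter. Theorem 2 applies it to the three classes of algorithms in [4], in Euclidean space, with consistent polyhedral data and no interiority assumption. The same theorem shows that every non-sparse alphabet produces divergence for some filter length and some linear constraint.

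Several ideas are borrowed. Sparseness is a variant of a notion of Friedman and Miller [14], and Lemma 1 is in the spirit of [16]. Lemma 2 adapts the extension of vector fields along Lipschitz stratifications [17, 18] to infinite families of subspaces; such stratifications are used for subgradient descent on a fixed function in [19]. Lemma 3(d) uses Young's point-removal argument [20]. Producing divergence by following slowly turning lines is a known device [21].

## 2. PRELIMINARIES

### 2.1 Mathematical Tools

Let $\mathcal H$ be a real Hilbert space, $M\subset\mathcal H$ a closed subspace, and $V$ a translate of $M$. We write $d(x,C):=\inf_{y\in C}\|x-y\|$, and $P_C$ for the metric projection onto a nonempty closed convex set $C$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Intervals $[p,q]$ of time indices consist of integers. Two such intervals are *nonoverlapping* if they share at most an endpoint.

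We use Kirszbraun's theorem [22]: a $\kappa$-Lipschitz map from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a $\kappa$-Lipschitz extension to $\mathbb R^n$.

### 2.2 Linearly Constrained APSM and Three Classes of Algorithms

Let $\Theta_k,\psi_k:\mathcal H\to[0,\infty)$, $k\in\mathbb N$, be continuous convex functions. We assume that $\psi_k$ is *constraint-embedding* for $(\Theta_k,V)$ in the sense of [4]. That is, the two functions have the same minimum and minimizers over $V$, $\psi_k\ge\Theta_k$ on $V$, and $\psi_k(u)\le\psi_k(u+y)$ for $(u,y)\in V\times M^\perp$. Then $\partial\psi_k(u)\cap M\ne\emptyset$ for $u\in V$ [4, Lemma 1]. Given $u_0\in V$ and $\psi_k'(u_k)\in\partial\psi_k(u_k)\cap M$, the recursion

$$
u_{k+1}:=\begin{cases}u_k-\lambda_k\dfrac{\psi_k(u_k)}{\|\psi_k'(u_k)\|^2}\psi_k'(u_k)&\text{if }\psi_k'(u_k)\neq0,\\ u_k&\text{otherwise}\end{cases}\tag{1}
$$

stays in $V$. We put $\Omega_k:=\operatorname{argmin}_{x\in V}\psi_k(x)$.

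In the set-theoretic setting, the data at time $k$ define finitely many closed convex sets $C_k^{(i)}$ with a common point in $V$. The cost is $\Theta_k:=\sum_i\nu_k^{(i)}d(\cdot,C_k^{(i)})$, with weights $\nu_k^{(i)}\ge0$. As the subgradient of $d(\cdot,C)$ at $u$, we take $(u-P_Cu)/d(u,C)$ if $u\notin C$, and $0$ otherwise. The three classes of [4, Section 4] are as follows.

1. *Embedded-constraint type:* (1) with $\psi_k:=\Theta_k\circ P_V$ and $\psi_k'(u_k):=P_M\Theta_k'(u_k)$.
2. *Projected type:* a subgradient projection step for $\Theta_k$ with step size $\tilde\lambda_k$, followed by $P_V$. When $\Theta_k'(u_k)\neq0$, this is the first type with $\lambda_k=\tilde\lambda_k\|P_M\Theta_k'(u_k)\|^2/\|\Theta_k'(u_k)\|^2\in[0,\tilde\lambda_k]$. Otherwise $u_{k+1}=u_k$.
3. *Constrained type:* (1) with $\psi_k:=\sum_i\nu_k^{(i)}d(\cdot,C_k^{(i)}\cap V)$.

With one linear variety per iteration, these are the affine projection algorithms EAPA, PAPA, and CAPA, respectively. With one hyperplane per iteration, the second is the projected NLMS algorithm and the other two are the constrained NLMS algorithm.

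## 3. A DETERMINISTIC ANALYSIS IN FINITE CODIMENSION

### 3.1 Sparse Alphabets and Tangent Fields — Definition and Idea

For real polynomials $f,h$ in $m$ variables and $\mathbb A\subset\mathbb R$, let

$$(f/h)(\mathbb A):=\{f(\alpha)/h(\alpha):\alpha\in\mathbb A^m,\ h(\alpha)\ne0\}.$$

**Definition 1 (Sparseness)** *A nonempty set $\mathbb A\subset\mathbb R$ is sparse if $(f/h)(\mathbb A)$ is nowhere dense in $\mathbb R$ for all $m$, $f$, and $h$. A nonempty family $\mathcal S$ of subspaces of $\mathbb R^n$ is sparse if the entries of the matrices $P_L$, $L\in\mathcal S$, together form a sparse set.*

The term is unrelated to vectors having few nonzero entries. Compositions of rational functions are rational, and finite unions of nowhere dense sets are nowhere dense. This gives the following rule.

(R) *If $\mathbb A$ is sparse, then so is every nonempty subset of a finite union of sets $(f/h)(\mathbb A)$.*

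By (R), sparseness of a family does not depend on the orthonormal basis, and it is preserved when finitely many subspaces are added. Also, if $\mathbb A$ is sparse and $T:\mathbb R^N\to\mathbb R^n$ is linear, then $\{(T\mathbf a)^\perp:\mathbf a\in\mathbb A^N\}$ is sparse.

**Example 1 (Sparse and non-sparse alphabets)**

1. Every nonempty finite set is sparse.

2. Let $\mathbb D\subset\mathbb R$ be finite and nonempty, and let $b>1$. The floating-point alphabet $\mathbb A:=\{sb^e:s\in\mathbb D,\ e\in\mathbb Z\}$ is sparse (cf. [15]).

   To see this, let $\mathbb K$ be the countable field generated by $b$, $\mathbb D$, and the coefficients of $f$ and $h$. Suppose that $f(\alpha_\nu)/h(\alpha_\nu)\to t\in\mathbb R$. Along a subsequence, the mantissas of $\alpha_\nu$ are constant, and the difference between the exponents of $b$ in any two monomials is constant or tends to $\pm\infty$. Collecting the monomials whose differences are constant gives
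   $$f(\alpha_\nu)=\sum_l f_lb^{e_l(\nu)},\qquad h(\alpha_\nu)=\sum_l h_lb^{e_l(\nu)},$$
   where $f_l,h_l\in\mathbb K$ and $e_l(\nu)-e_{l+1}(\nu)\to\infty$. Take the first $l$ with $(f_l,h_l)\ne(0,0)$. Since $t$ is finite, $h_l\neq0$ and $t=f_l/h_l\in\mathbb K$. Hence the closure of $(f/h)(\mathbb A)$ is countable and contains no interval.

3. The sets $\mathbb Z$ and $\{2^{-j}\}_{j\in\mathbb N}\cup\{3^{-j}\}_{j\in\mathbb N}$ are not sparse, since the ratios of their positive elements are dense in $(0,\infty)$.

**Definition 2 (Tangent fields and adapted vectors)** *A map $\xi:\mathbb R^n\to\mathbb R^n$ is tangent to a subspace $L$ if $\xi(L)\subset L$. Let $\mathcal T(\mathcal S)$ be the set of 1-Lipschitz maps that vanish at $0$ and are tangent to every $L\in\mathcal S$. A vector $g$ is adapted to $\mathcal S$ at $x$ if*

$$|\langle\xi(x),g\rangle|\le|\langle x,g\rangle|,\qquad\forall\xi\in\mathcal T(\mathcal S).\tag{2}$$

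If $g^\perp\in\mathcal S$, then every multiple of $g$ is adapted at every $x$. Indeed, with $x':=P_{g^\perp}x$,

$$|\langle\xi(x),g\rangle|=|\langle\xi(x)-\xi(x'),g\rangle|\le\|x-x'\|\|g\|=|\langle x,g\rangle|.\tag{3}$$

For an adapted update, (2) bounds the motion along any tangent field by the decrease of the squared distance to a solution. We show below that a sparse family has gaps at all scales, so that motion *across* its subspaces cannot consist of small steps only. We then show that there are enough tangent fields to detect motion *along* its subspaces.

**Lemma 1 (Uniform gaps)** *For a sparse family $\mathcal L$ in $\mathbb R^n$, there is $\gamma\in(0,1]$ such that, for all $y\in\mathbb R^n$, $m\ge1$, and $L_0,\dots,L_m\in\mathcal L$,*

$$\max_{j<m}\|P_{L_{j+1}}y-P_{L_j}y\|\ge\gamma\|P_{L_m}y-P_{L_0}y\|.$$

*Proof:* Suppose that, for each integer $\nu\ge1$, some $y,L_0,\dots,L_m$ violate the inequality with $\gamma=1/\nu$. Put $S_j:=P_{L_j}-P_{L_0}$. Let $\varphi$ be a multiple of the linear functional $S\mapsto\langle S_my,Sy\rangle$, normalized so that $\max_j|\varphi(S_j)|=\max_j\varphi(S_j)=1$. The numbers $\varphi(S_j)$ start at $0$ and move in steps smaller than $1/\nu$. Hence they are $1/\nu$-dense in $[0,1]$.

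Among the $S_j$, choose a basis $S_{j_1},\dots,S_{j_d}$ of their span with the largest Gram determinant, and write $S_j=\sum_lt_{jl}S_{j_l}$. Replacing $S_{j_l}$ by $S_j$ multiplies that determinant by $t_{jl}^2$, so $|t_{jl}|\le1$. By Cramer's rule, $t_{jl}$ is a rational function of the entries of $P_{L_0},P_{L_j},P_{L_{j_1}},\dots,P_{L_{j_d}}$. This function, denoted by $t_l$, depends only on $n,d,l$, and its denominator is the Gram determinant.

Along a subsequence of $\nu$, the dimension $d$ is constant and $\varphi(S_{j_l})\to\beta_l\in[-1,1]$ for each $l$. Then $\max_j|\varphi(S_j)-\sum_l\beta_lt_{jl}|\to0$. The single rational function $\sum_l\beta_lt_l$ therefore takes values dense in $[0,1]$ on the matrix entries of $\mathcal L$. This contradicts sparseness. □

**Lemma 2 (Existence of tangent fields)** *Every sparse family $\mathcal S$ in $\mathbb R^n$ is contained in a sparse family $\mathcal L=\mathcal L_0\cup\dots\cup\mathcal L_n$, where $\mathcal L_j\ne\emptyset$ consists of $j$-dimensional subspaces, with the following properties. Let $F_j$ be the union of the subspaces in $\mathcal L_0\cup\dots\cup\mathcal L_j$, let $d_j:=d(\cdot,F_j)$, and let $K:=5^n$. Then, for $1\le i\le n$ and $y\in W\in\mathcal L_i$:*

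*(a) $\|P_W-P_{W'}\|\,d_{i-1}(y)\le\sqrt2\,d(y,W')$ for every $W'\in\mathcal L_i$.*

*(b) For every $w\in W$ with $\|w\|\le d_{i-1}(y)$, there is a $K$-Lipschitz map $\xi:\mathbb R^n\to\mathbb R^n$, tangent to all members of $\mathcal L$, with $\xi(y)=w$.*

*Proof:* Put $\mathcal L_n:=\{\mathbb R^n\}$. For $j=n,\dots,1$, let $G_j$ consist of the standard basis vectors and all rows of the matrices $P_L-P_{L'}$ with $L,L'\in\mathcal L_j\cup\dots\cup\mathcal L_n$. Define

$$\mathcal L_{j-1}:=\{L\in\mathcal S:\dim L=j-1\}\cup\{L\cap g^\perp:L\in\mathcal L_j,\ g\in G_j,\ P_Lg\ne0\}.$$

Since $P_{L\cap g^\perp}=P_L-(P_Lg)(P_Lg)^{\mathsf T}/\|P_Lg\|^2$, repeated use of (R) shows that $\mathcal L$ is sparse. For $x\in L$ we also have

$$\|P_Lg\|\,d(x,L\cap g^\perp)=|\langle g,x\rangle|.\tag{4}$$

*Proof of* (a): Let $Q:=P_W-P_{W'}$. By (4), each row $g$ of $Q$ satisfies $\|P_Wg\|d_{i-1}(y)\le|\langle g,y\rangle|$. Summing squares gives $\|QP_W\|_F\,d_{i-1}(y)\le\|Qy\|=d(y,W')$. The claim follows from

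$$\|Q\|^2\le\|Q\|_F^2=2i-2\operatorname{tr}(P_WP_{W'})=2\|QP_W\|_F^2.$$

*Proof of* (b): We first prove an extension step. Let $1\le j\le n$, and let $\xi$ be $\kappa$-Lipschitz on $\mathbb R^n$ and tangent to all members of $\mathcal L_0\cup\dots\cup\mathcal L_{j-1}$. We claim that some $5\kappa$-Lipschitz map $\xi'$ on $\mathbb R^n$ satisfies

$$\xi'=\xi\ \text{ on }F_{j-1},\qquad\xi'=P_L\xi\ \text{ on each }L\in\mathcal L_j.\tag{5}$$

Let $Q:=P_L-P_{L'}$ with $L,L'\in\mathcal L_j\cup\mathcal L_n$, let $g$ be a row of $Q$, and let $x\in U\in\mathcal L_l$ with $l<j$. The subspace $U\cap g^\perp$ equals $U$ or belongs to $\mathcal L_{l-1}$, so $\xi$ is tangent to it. With $x':=P_{U\cap g^\perp}x$, (4) gives

$$|\langle g,\xi(x)\rangle|=|\langle P_Ug,\xi(x)-\xi(x')\rangle|\le\kappa|\langle g,x\rangle|.$$

Thus $\|Q\xi(x)\|\le\kappa\|Qx\|$ on $F_{j-1}$. Comparing an arbitrary point with points of $F_{j-1}$, we obtain

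$$\|Q\xi(x)\|\le\kappa\|Qx\|+2\kappa\|Q\|d_{j-1}(x),\qquad\forall x\in\mathbb R^n.\tag{6}$$

Now let $x\in L\in\mathcal L_j$. If $x'\in L'\in\mathcal L_j$, then $\|Qx\|=d(x,L')\le\|x-x'\|$, and (6) and (a) yield

$$\|P_L\xi(x)-P_{L'}\xi(x')\|\le\|Q\xi(x)\|+\kappa\|x-x'\|\le(2+2\sqrt2)\kappa\|x-x'\|.$$

If $x'\in F_{j-1}$, then (6) with $L'=\mathbb R^n$ yields

$$\|P_L\xi(x)-\xi(x')\|\le2\kappa d_{j-1}(x)+\kappa\|x-x'\|\le3\kappa\|x-x'\|.$$

Hence (5) defines a single-valued $5\kappa$-Lipschitz map on $F_j$. Kirszbraun's theorem proves the claim.

If $w=0$, take $\xi=0$. Otherwise, start with $\xi(x):=\max\{0,1-\|x-y\|/d_{i-1}(y)\}\,w$, which is 1-Lipschitz and vanishes on $F_{i-1}$. Apply the extension step for $j=i,\dots,n$. By (5), every step preserves the value $w$ at $y$. □

### 3.2 An Inequality for Adapted Trajectories

Consider points $x_k\in\mathbb R^n$ indexed by $I=[p,q]$, and put $\Delta_k:=x_{k+1}-x_k$. For $\rho>0$, let $\mathcal N_\rho(I)$ be the largest number of nonoverlapping intervals $[a,b]\subset I$ with $\|x_b-x_a\|\ge\rho$. Define

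$$B(I):=\sum_{\rho\in2^{\mathbb Z}}\rho^2\mathcal N_\rho(I).$$

In this subsection, $\rho$ always ranges over $2^{\mathbb Z}$.

**Lemma 3** *The quantity $B(I)$ is finite and has the following properties.*

*(a) $\|x_q-x_p\|^2\le3B(I)$ and $B([k,k+1])\le\frac43\|\Delta_k\|^2$.*

*(b) $\sum_lB(I_l)\le B(I)$ for nonoverlapping intervals $I_l\subset I$.*

*(c) $B(I)\le4B([p,t])+4B([t,q])$ for $t\in I$. If $p=t_0<\dots<t_m=q$, and $B'$ is the same quantity for the sequence $(x_{t_j})_{j=0}^m$, then $B(I)\le16B'+16\sum_jB([t_j,t_{j+1}])$.*

*(d) For every $\kappa$-Lipschitz map $\xi:\mathbb R^n\to\mathbb R^n$,*

$$\Big|\sum_{k=p}^{q-1}\langle\xi(x_k),\Delta_k\rangle-\langle\xi(x_p),x_q-x_p\rangle\Big|\le6\kappa B(I).$$

*Proof:* We have $\mathcal N_\rho(I)\le q-p$, and $\mathcal N_\rho(I)=0$ for large $\rho$. Finiteness and (a) follow from

$$\mu^2/3\le\sum_{\rho\le\mu}\rho^2\le4\mu^2/3,\qquad\mu\ge0.\tag{7}$$

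Claim (b) holds for each $\mathcal N_\rho$ separately.

For (c), cut each interval counted by $\mathcal N_\rho(I)$ at $t$, if it contains $t$, and keep a part with displacement at least $\rho/2$. This gives the first inequality. For the second, cut the interval at the first and last nodes $t_j$ that it contains, if any. There are at most three parts, and one has displacement at least $\rho/4$. That part either lies in a block $[t_j,t_{j+1}]$ or joins two nodes.

For (d), associate the sum $\sum_j\langle\xi(x_{t_j}),x_{t_{j+1}}-x_{t_j}\rangle$ with a partition $(t_j)$ of $I$. Start with the finest partition and delete interior nodes one at a time. When $m\ge2$ intervals remain, form $\lfloor m/2\rfloor$ disjoint pairs of adjacent intervals. Choose the pair whose larger displacement, denoted by $\mu_m$, is smallest. Deleting its middle node $t_j$ changes the sum by

$$|\langle\xi(x_{t_j})-\xi(x_{t_{j-1}}),x_{t_{j+1}}-x_{t_j}\rangle|\le\kappa\mu_m^2.$$

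If $\rho\le\mu_m$, then $\lfloor m/2\rfloor\le\mathcal N_\rho(I)$. For each $\rho$, this happens for at most $2\mathcal N_\rho(I)$ values of $m\ge2$. By (7), $\sum_m\mu_m^2\le6B(I)$. □

**Proposition 1** *For each sparse family $\mathcal S$ in $\mathbb R^n$, there is a constant $C_{\mathcal S}$ with the following property. If points $x_k\in\mathbb R^n$ and numbers $c_k$ satisfy*

$$\|\Delta_k\|^2\le c_k,\qquad|\langle\xi(x_k),\Delta_k\rangle|\le c_k\quad(\forall\xi\in\mathcal T(\mathcal S))\tag{8}$$

*for $p\le k<q$, then $\|x_q-x_p\|^2\le C_{\mathcal S}\sum_{k=p}^{q-1}c_k$.*

*Proof:* Take $\mathcal L$, $d_j$, and $K$ from Lemma 2, and take $\gamma$ for $\mathcal L$ from Lemma 1. Put $\theta:=\gamma/14$, $d_{-1}:=\infty$, and $c([p,q]):=\sum_{k=p}^{q-1}c_k$. We prove the following statement by downward induction on $i=n+1,\dots,0$.

$(\mathrm H_i)$ *There are $\eta_i\in(0,1]$ and $C_i<\infty$ such that $B(I)\le C_ic(I)$ whenever (8) holds on $I=[p,q]$ and $\max_{k\in I}\|x_k-x_p\|\le\eta_id_{i-1}(x_p)$.*

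Since $d_n=0$, $(\mathrm H_{n+1})$ concerns only constant sequences and is trivial. The proposition follows from $(\mathrm H_0)$ and Lemma 3(a).

Assume $(\mathrm H_{i+1})$, and write $\eta:=\eta_{i+1}$. Let $I$ satisfy the hypothesis of $(\mathrm H_i)$, where $\eta_i\le\theta/36$ will be fixed at the end. Put $R:=d_{i-1}(x_p)$; we may assume $R>0$. Below, $\lesssim$ hides constants that depend only on $n,\gamma,\eta,C_{i+1}$, and in particular not on $\eta_i$.

*Step 1: passing to points near $F_i$.* Put $t_0:=p$. Let $t_{j+1}$ be the first $k\in I$ after $t_j$ such that $\|x_k-x_{t_j}\|>\eta d_i(x_{t_j})$, and let $t_m$ be the last index so obtained. Set $y_j:=x_{t_j}$ and $\sigma_j:=\|y_{j+1}-y_j\|$. Since $d_i$ is 1-Lipschitz,

$$\max\{d_i(y_j),d_i(y_{j+1})\}\le2\sigma_j/\eta,\qquad j<m.\tag{9}$$

Statement $(\mathrm H_{i+1})$ applies to each $[t_j,t_{j+1}-1]$ and to $[t_m,q]$. Lemma 3(a),(c) and (8) give $B([t_j,t_{j+1}])\lesssim c([t_j,t_{j+1}])$, and then

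$$\sum_{j<m}\sigma_j^2\lesssim c(I),\qquad B(I)\lesssim c(I)+B',\tag{10}$$

where $B'$ refers to $(y_j)_{j=0}^m$.

For each $\rho$, fix a largest system of nonoverlapping intervals $[a,b]\subset[0,m]$ with $\|y_b-y_a\|\ge\rho$. Shorten each interval so that $b$ is the first index after $a$ with this property. Call it *abrupt* if $\sigma_j\ge\eta\theta\rho/2$ for some $a\le j<b$, and *gradual* otherwise. By (7) and (10), the abrupt intervals contribute to $B'$ at most

$$\sum_{j<m}\ \sum_{\rho\le2\sigma_j/(\eta\theta)}\rho^2\lesssim c(I).\tag{11}$$

*Step 2: a gradual interval contains motion along a subspace.* Let $[a,b]$ be gradual at scale $\rho$. For $j\in[a,b]$, we have $\|y_j-y_a\|\le2\rho$ and, by (9), $d_i(y_j)<\theta\rho$. Choose $W_j\in\mathcal L_0\cup\dots\cup\mathcal L_i$ so that $z_j:=P_{W_j}y_j$ satisfies $\|y_j-z_j\|<\theta\rho$.

If $i=0$, then $z_a=z_b=0$, which contradicts $\|y_b-y_a\|\ge\rho$. In that case there are no gradual intervals, and (10) and (11) prove $(\mathrm H_0)$.

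Suppose $i\ge1$, so that $R<\infty$. Since $\rho\le\|y_b-y_a\|\le2\eta_iR$, we have $\|z_j-x_p\|\le3\eta_iR\le R/2$. Hence $d_{i-1}(z_j)\ge R/2$, which forces $W_j\in\mathcal L_i$. As $\|z_j-z_a\|\le3\rho$, Lemma 2(a) gives

$$\|P_{W_j}-P_{W_a}\|\le9\rho/R\le18\eta_i\le\theta/2.$$

We claim that

$$\|P_{W_a}(y_j-y_a)\|>\theta\rho\quad\text{for some }j\in[a,b].\tag{12}$$

Otherwise, for all $j\in[a,b]$,

$$\|P_{W_j}y_a-y_j\|\le\|P_{W_a}(y_a-y_j)\|+\tfrac\theta2\|y_a-y_j\|+\|z_j-y_j\|\le3\theta\rho.$$

Consecutive points $P_{W_j}y_a$ would then be at most $7\theta\rho=\gamma\rho/2$ apart. The first and last would be at least $(1-6\theta)\rho>\rho/2$ apart. This contradicts Lemma 1 and proves (12).

*Step 3: detecting this motion by a tangent field.* Take $j$ as in (12). Let $w\in W_a$ have norm $R/2$ and the direction of $P_{W_a}(y_j-y_a)$. Lemma 2(b) provides $\xi$ with $\xi(z_a)=w$ and $\xi/K\in\mathcal T(\mathcal S)$. Put $J:=[t_a,t_b]$, and note that $\rho^2\le B(J)$. Applying Lemma 3(d) on $[t_a,t_j]$, and then (8), we get

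$$\frac{\theta\rho R}{2}\le\langle w,y_j-y_a\rangle\le\langle\xi(y_a),y_j-y_a\rangle+2K\theta\rho^2\le Kc(J)+8KB(J).$$

Therefore $\rho^2\lesssim(\rho/R)\,(c(J)+B(J))$.

For fixed $\rho$, the intervals $J$ are nonoverlapping. We sum over them by Lemma 3(b), and then over $\rho\le2\eta_iR$, for which $\sum\rho/R\le4\eta_i$. Together with (10) and (11), this gives

$$B(I)\le C'c(I)+C'\eta_i\big(c(I)+B(I)\big),$$

where $C'\ge1$ does not depend on $\eta_i$. Since $B(I)$ is finite, the choice $\eta_i:=\min\{\theta/36,\,1/(2C')\}$ proves $(\mathrm H_i)$ with $C_i:=2C'+1$. □

### 3.3 Convergence Analysis of APSM under Linear Constraints

Definitions 1 and 2 apply to any finite-dimensional subspace $E\subset\mathcal H$ through an orthonormal basis.

**Theorem 1** *Let $(u_k)_{k\in\mathbb N}$ be generated by* (1) *with $\lambda_k\in[0,2-\varepsilon_2]$, where $\varepsilon_2\in(0,2)$. Assume the following.*

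(A1) *For some $K_0$, $\min_{x\in V}\psi_k(x)=0$ for all $k\ge K_0$, and $\Omega:=\bigcap_{k\ge K_0}\Omega_k\ne\emptyset$.*

(A2) *There are $z\in\Omega$, $\delta>0$, and a finite-dimensional subspace $E$ with $P_M(E)\subset E$, such that $z+y\in\Omega$ for all $y\in M\cap E^\perp$ with $\|y\|\le\delta$.*

(A3) *There is a sparse family $\mathcal S$ of subspaces of $E$ such that $P_E\psi_k'(u_k)$ is adapted to $\mathcal S$ at $P_E(u_k-z)$ for all $k\ge K_0$. By* (3)*, this holds whenever each $P_E\psi_k'(u_k)$ is a multiple of a vector in $T(\mathbb A^N)$, for a fixed sparse $\mathbb A$ and a fixed linear map $T:\mathbb R^N\to E$.*

*Then the following hold.*

*(a)* **Displacement bound:** *Let $D:=\|u_{K_0}-z\|$. For $K_0\le p<q$,*

$$\|u_q-u_p\|^2\le(C_{\mathcal S}+1)\Big(\frac2{\varepsilon_2}+\frac D\delta\Big)\big(\|u_p-z\|^2-\|u_q-z\|^2\big).\tag{13}$$

*(b)* **Strong convergence:** *$(u_k)_{k\in\mathbb N}$ converges strongly to some $\hat u\in V$.*

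*(c)* **Asymptotic optimality of the limit point:** *Suppose also that $\lambda_k\ge\varepsilon_1>0$, that $(\psi_k'(u_k))_k$ is bounded, and that there is a bounded sequence $\psi_k'(\hat u)\in\partial\psi_k(\hat u)$. Then $\Theta_k(\hat u)\to0$.*

*Proof:* Let $k\ge K_0$, $s_k:=u_{k+1}-u_k$, and $\omega\in\Omega$. The subgradient inequality gives $\langle\psi_k'(u_k),u_k-\omega\rangle\ge\psi_k(u_k)$. If $\psi_k'(u_k)=0$, then $\psi_k(u_k)=0$ and $s_k=0$. Otherwise,

$$\|u_k-\omega\|^2-\|u_{k+1}-\omega\|^2\ge\lambda_k(2-\lambda_k)\frac{\psi_k(u_k)^2}{\|\psi_k'(u_k)\|^2}\ge\frac{\varepsilon_2}2\|s_k\|^2.\tag{14}$$

Put $\ell_k:=\|u_k-z\|^2-\|u_{k+1}-z\|^2$. In both cases, $\|s_k\|^2\le2\ell_k/\varepsilon_2$ and $\|u_k-z\|\le D$.

*Proof of* (a): The component in $E^\perp$ is handled by the standard interior-point argument (cf. [3]). Since $P_M$ is self-adjoint and leaves $E$ invariant, it commutes with $P_E$. Thus $P_{E^\perp}s_k\in M\cap E^\perp$. For $\omega=z+y$ as in (A2), (14) gives $\ell_k+2\langle y,s_k\rangle\ge0$. Minimizing over $y$ yields

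$$\|P_{E^\perp}s_k\|\le\ell_k/(2\delta).\tag{15}$$

Since $\|u_q-u_p\|\le2D$, it follows that $\|P_{E^\perp}(u_q-u_p)\|^2\le(D/\delta)\sum_{k=p}^{q-1}\ell_k$. If $E=\{0\}$, this proves (13) with $C_{\mathcal S}:=0$.

Otherwise, put $x_k:=P_E(u_k-z)$, so that $\Delta_k=P_Es_k$ is a multiple of $P_E\psi_k'(u_k)$. For $\xi\in\mathcal T(\mathcal S)$, (A3) and (15) give

$$|\langle\xi(x_k),\Delta_k\rangle|\le|\langle x_k,\Delta_k\rangle|\le|\langle u_k-z,s_k\rangle|+D\|P_{E^\perp}s_k\|\le\frac{\ell_k+\|s_k\|^2}2+\frac{D\ell_k}{2\delta}.$$

Hence (8) holds with $c_k:=(2/\varepsilon_2+D/\delta)\ell_k$. Proposition 1 bounds $\|P_E(u_q-u_p)\|^2$, and adding the two components proves (13).

*Proof of* (b): The sequence $(\|u_k-z\|^2)_{k\ge K_0}$ is nonincreasing, hence convergent. By (13), $(u_k)$ is a Cauchy sequence in the closed set $V$.

*Proof of* (c): Since $\ell_k\to0$, (14) gives $\psi_k(u_k)\to0$. Therefore

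$$0\le\Theta_k(\hat u)\le\psi_k(\hat u)\le\psi_k(u_k)+\|\psi_k'(\hat u)\|\|\hat u-u_k\|\to0.\qquad□$$

**Remark 1** *Suppose that $\Omega$ has a relative interior point with respect to $V\cap H$, where $H$ is a hyperplane with normal $g$. Then* (A2) *holds for $E:=\operatorname{span}\{P_Mg\}$. Since $\dim E\le1$,* (A3) *holds with $\mathcal S:=\{\{0\}\}$ for arbitrary cost functions. Thus Theorem 1 contains* [4, Theorem 1(c)]. *At the other extreme, if $\dim\mathcal H<\infty$, then* (A2) *holds with $E:=\mathcal H$ for every $z\in\Omega$ and every $\delta$. No interiority assumption remains, and the term $D/\delta$ can be dropped from* (13).

**Remark 2** *The constant $C_{\mathcal S}$ depends only on $n=\dim E$ and $\gamma$. If $\mathcal S$ is finite, then $|\mathcal L|$ is bounded in terms of $n$ and $|\mathcal S|$, and removing loops from the chain in Lemma 1 shows that $\gamma=1/|\mathcal L|$ works. In that case the constant does not depend on the angles between the subspaces, as in* [12, 13].

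## 4. AN EXACT CONDITION ON THE INPUT ALPHABET

Let $\mathcal H=\mathbb R^N$. An *$\mathbb A$-polyhedron* is a finite intersection of sets $\{u:\pm\langle\mathbf a,u\rangle\le b\}$, with $\mathbf a\in\mathbb A^N$ and arbitrary $b\in\mathbb R$. If the input samples belong to $\mathbb A$, then the hyperplanes of NLMS, the linear varieties of the affine projection algorithms, and the hyperslabs used for bounded noise are all $\mathbb A$-polyhedra.

**Theorem 2** *Let $\mathbb A\subset\mathbb R$ be nonempty.*

*(a)* **Sufficiency:** *Suppose that $\mathbb A$ is sparse. For every $N$ and every linear variety $V\subset\mathbb R^N$, there is a constant $C$ with the following property. If all the sets $C_k^{(i)}$ are $\mathbb A$-polyhedra containing a common point $z\in V$, then each of the three types of algorithm, with $u_0\in V$ and step sizes in $[0,2-\varepsilon_2]$, $\varepsilon_2\in(0,2)$, converges and satisfies*

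$$\|u_q-u_p\|^2\le\frac C{\varepsilon_2}\big(\|u_p-z\|^2-\|u_q-z\|^2\big),\qquad p<q.$$

*(b)* **Necessity:** *Suppose that $\mathbb A$ is not sparse. Then there are $N$ and a subspace $V=M\subset\mathbb R^N$ with the following property. For each of the three types and every sequence of step sizes in $[\varepsilon_1,2-\varepsilon_2]\subset(0,2)$, there are $u_0\in M$ and $(\mathbf a_k)_k\subset\mathbb A^N$ such that the algorithm, run with the single set $\mathbf a_k^\perp$ at time $k$, does not converge.*

The sets in (b) all contain $0$. They correspond to noiseless observations of the zero system.

*Proof of* (a): The family $\mathcal S:=\{\mathbf a^\perp:\mathbf a\in\mathbb A^N\}\cup\{M\}$ is sparse. By Theorem 1 and Remark 1, it suffices to verify (A3) with $E=\mathbb R^N$.

Let $\Pi\ni z$ be an $\mathbb A$-polyhedron, $u\in V$, and $\xi\in\mathcal T(\mathcal S)$. Let $\pi$ be either $P_\Pi u$ or $P_{\Pi\cap V}u$. The optimality condition for projection onto a polyhedron reads

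$$u-\pi=\sum_lt_lg_l+y.$$

Here $t_l\ge0$, the vectors $g_l\in\pm\mathbb A^N$ are outer normals of constraints active at $\pi$, and $y\in M^\perp$, with $y=0$ in the first case. Since $z\in\Pi$, we have $\langle\pi-z,g_l\rangle\ge0$. In the second case, $\pi-z$ and $\xi(\pi-z)$ belong to $M$ and are orthogonal to $y$. In both cases, (3) therefore gives

$$|\langle\xi(\pi-z),u-\pi\rangle|\le\langle\pi-z,u-\pi\rangle.$$

Adding $|\langle\xi(u-z)-\xi(\pi-z),u-\pi\rangle|\le\|u-\pi\|^2$, we obtain

$$|\langle\xi(u-z),g\rangle|\le\langle u-z,g\rangle\tag{16}$$

for $g=u-\pi$. Because $u-z$ and $\xi(u-z)$ lie in $M$, (16) also holds for $g=P_M(u-\pi)$. The vectors $g$ satisfying (16) form a convex cone. For each of the three types, $\psi_k'(u_k)$ is a nonnegative combination of the vectors just considered, with $u=u_k$. This proves (A3).

*Proof of* (b): Call a line in $M$ *admissible* if it is the intersection of $M$ with finitely many sets $\mathbf a^\perp$, $\mathbf a\in\mathbb A^N$.

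*Step 1: choosing $M$ so that admissible lines accumulate along an arc.* The set $\mathbb A$ is infinite. Fix distinct $\alpha_0,\alpha_1\in\mathbb A$, and put $\mathbb B:=(\mathbb A-\mathbb A)/(\alpha_1-\alpha_0)$. This set is symmetric and contains $0$ and $1$. It is not sparse, by (R). Since $\mathbb A$ is unbounded or has an accumulation point, there are nonzero $\tau,\tau'\in\mathbb B$ with $|\tau/\tau'|$ arbitrarily small.

It is enough to construct a subspace $M'\subset\mathbb R^{N'}$ for the alphabet $\mathbb B$. Indeed, let $M\subset\mathbb R^{2N'}$ be the image of $M'$ under the isometry $x\mapsto(x,-x)/\sqrt2$. Every $\mathbf b\in\mathbb B^{N'}$ has the form $(\mathbf a-\mathbf a')/(\alpha_1-\alpha_0)$ with $\mathbf a,\mathbf a'\in\mathbb A^{N'}$, and the isometry maps $M'\cap\mathbf b^\perp$ onto $M\cap(\mathbf a,\mathbf a')^\perp$.

Choose polynomials $f=\sum_\mu f_\mu X^\mu$ and $h=\sum_\mu h_\mu X^\mu$ in $m$ variables, of degree at most $d$, such that $(f/h)(\mathbb B)$ is dense in a nonempty open interval $U$. Use the coordinates $o_1,o_2,\phi_1,\phi_2$, and $w_\mu$ for multi-indices $|\mu|\le d$. Define $M'$ by

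$$\phi_1=\sum_\mu f_\mu w_\mu,\qquad\phi_2=\sum_\mu h_\mu w_\mu.$$

For $\beta\in\mathbb B^m$ with $h(\beta)\ne0$, and for nonzero $\tau,\tau'\in\mathbb B$, consider the equations

$$w_{\mu+\mathbf e_l}=\beta_lw_\mu\quad(|\mu|<d,\ 1\le l\le m),\qquad\tau o_1=\tau'\phi_1,\qquad\tau o_2=\tau'\phi_2,$$

where $\mathbf e_l$ is the $l$th unit multi-index. All coefficients belong to $\mathbb B$. The solutions in $M'$ form the line spanned by the vector with

$$(o_1,o_2)=(f(\beta),h(\beta)),\qquad\phi_i=\frac\tau{\tau'}o_i,\qquad w_\mu=\frac\tau{\tau'}\beta^\mu.$$

As $\tau/\tau'\to0$, all coordinates except $o_1,o_2$ tend to zero. Hence every point of the arc $\{(t,1)/\sqrt{1+t^2}:t\in U\}$ in the $(o_1,o_2)$-plane is a limit of unit vectors on admissible lines.

*Step 2: following the arc.* Sweep back and forth between two distinct points of the arc, using $2^lm_0$ equal steps in the $l$th sweep. Replace the $j$th point visited by a unit vector $q_j$ on an admissible line, at distance at most $2^{-j}/m_0$ from that point. The sequence $(q_j)_{j\ge0}$ does not converge, and for large $m_0$ it satisfies $\sum_j\|q_{j+1}-q_j\|^2\le1/4$.

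For each $j$, fix finitely many vectors $\mathbf a\in\mathbb A^N$, with $P_M\mathbf a\ne0$, that cut out the line $\mathbb Rq_j$ in $M$. Each algorithm has the form

$$u_{k+1}=u_k+\lambda_k'(P_{M\cap\mathbf a_k^\perp}u_k-u_k).$$

Here $\lambda_k'$ is the given step size, multiplied by $\|P_M\mathbf a_k\|^2/\|\mathbf a_k\|^2$ for the projected type.

Start at $u_0:=q_0$. In stage $j\ge1$, present the vectors belonging to $q_j$ cyclically. During this stage, $\langle u_k,q_j\rangle$ is constant and $\lambda_k'$ stays in a compact subset of $(0,2)$. If the stage ran forever, (14) would force the steps to tend to zero. The distance to each of its hyperplanes would then tend to zero, and so would the distance to their intersection $\mathbb Rq_j$. We may thus end the stage, after at least one iteration, at a point $u^{(j)}$ with

$$\|u^{(j)}-r_jq_j\|\le2^{-j-3},\qquad r_j:=\langle u^{(j)},q_j\rangle.$$

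Put $u^{(0)}:=q_0$ and $r_0:=1$. Since $\|u_k\|\le1$ and $r_{j+1}=\langle u^{(j)},q_{j+1}\rangle$,

$$|r_{j+1}-r_j|\le\tfrac12\|q_{j+1}-q_j\|^2+2^{-j-3}.$$

The right-hand sides sum to less than $1/2$, so $r_j$ has a limit greater than $1/2$. Convergence of $(u^{(j)})_j$ would then imply convergence of $(q_j)_j$. Hence $(u_k)_k$ does not converge. □

**Remark 3 (Scope of the results)**

1. In Theorem 2(b), the length $N$ depends on $\mathbb A$, and the input vectors are unrestricted elements of $\mathbb A^N$, as for array snapshots. The example can be realized on a tapped delay line by feeding these vectors in blocks and setting the step size to zero except at every $N$th sample. We make no necessity claim for a delay line updated at every sample.

2. Finite dimensionality of $E$ cannot be dropped, even for the alphabet $\{0,\pm1\}$. Take $V=\ell^2$ with coordinates $o_1,o_2,w_1,w_2,\dots$. For integers $1\le s\le t$, the equations $w_1=\dots=w_t$, $o_1=\sum_{l\le s}w_l$, and $o_2=\sum_{l\le t}w_l$ define the line through $(s/t,1,1/t,\dots,1/t)$ in the first $t+2$ coordinates. As $t\to\infty$, these lines accumulate along an arc. Step 2, with $t$ increasing from stage to stage, gives divergence.

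3. The inclusion $\hat u\in\overline{\liminf_k\Omega_k}$ of [4, Theorem 1(d)], where $\liminf_k\Omega_k:=\bigcup_k\bigcap_{l\ge k}\Omega_l$, does not follow from our weaker assumptions. In $V=\mathbb R^2$, project $(0,1)$ successively onto the lines $(1,2^{-k})^\perp$. The angles between consecutive lines are acute and summable, so the limit is nonzero, whereas $\liminf_k\Omega_k=\{0\}$.

## 5. CONCLUSION

We have extended the strong convergence theorem for linearly constrained APSM from codimension one to any finite codimension, under a sparseness condition that is automatic in the former case. The proof bounds the squared displacement of the filter by a multiple of the decrease of its squared distance to a solution. For consistent polyhedral data in Euclidean space, sparseness of the input alphabet is necessary and sufficient for the three classes of algorithms to converge for all filter lengths, linear constraints, and sequences of input vectors. In particular, floating-point inputs in a single radix guarantee convergence in this setting, while an alphabet containing all powers of both 2 and 3 does not.
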